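# A Coding Theorem for Two Examples but Not for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian program learner weighs every program that fits the examples, while a minimum description length learner keeps only the shortest. We ask how much of the posterior the shortest program must hold. For one example, Levin's coding theorem guarantees an inverse polynomial share in any universal language. We prove the same for every pair of examples, and we prove that it fails for three. For $t\ge3$ examples with $m$-bit outputs and long enough inputs, the worst-case share is $2^{-\Theta(tm)}$. The failure depends on programs that may not halt: for finite sketches, the best achievable share is inverse polynomial, and we determine it to within a factor $O(\log t)$.

## 1 Introduction

Ellis, Solar-Lezama and Tenenbaum [1] sample programs from a description-length prior conditioned on input/output examples. Their analysis bounds the normalizing constant from below by the weight of the shortest consistent program. In their text editing experiments that program also accounts for most of the samples. This paper asks whether that is an accident of those experiments or a law of sufficiently expressive languages.

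### 1.1 Motivation and problem statement

An *example* is a pair $e=(a,b)$ with an $n$-bit input and an $m$-bit output. A *data set* $D$ has at most $t$ examples, with distinct inputs. Throughout, $m\le n$, $n$ is large, and logarithms are binary.

Programs form a prefix-free set of binary strings, and program $x$ has *weight* $2^{-|x|}$. Let $x_*=x_*(D)$ be a shortest program consistent with $D$. Define

$$Z(D)=\sum_{x\text{ consistent with }D}2^{-|x|},\qquad \operatorname{peak}(D)=\frac{2^{-|x_*|}}{Z(D)}.$$

Thus $Z$ is the evidence, and the peak is the posterior probability of $x_*$. A small peak means that many long programs together explain the data far better than any one program does.

We consider two kinds of program space.

- A *sketch* has finitely many programs, each computing a total function $\{0,1\}^n\to\{0,1\}^m$. This is the setting of [1].
- A *language* has a computably enumerable set of programs and a partial computable interpreter. It is *universal* if any other language can be translated into it by prepending a fixed string.

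Constants may depend on the choice of universal language.

### 1.2 The coding theorem

For one example, the coding theorem [2] gives

$$|x_*|\le\log\frac1{Z(D)}+O(\log n).\tag{1}$$

Indeed, fewer than $2^k$ outputs for a given input have evidence above $2^{-k}$, and a program can enumerate them and select one by its index.

With several examples this argument breaks down. The program sees one input at a time, so it cannot enumerate the likely *tuples* of outputs.

### 1.3 Contribution

We find exactly how many examples (1) can accommodate.

| Program space | Examples | Worst-case peak |
|---|---|---|
| Best extension of a worst-case sketch | $4\le t\le 2^{\varepsilon n}$ | between $\Omega\big(\frac1{t^2nm}\big)$ and $O\big(\frac{\log t}{t^2nm}\big)$ |
| Any universal language | $t=2$ | at least $n^{-O(1)}$ |
| Any universal language | $t\ge3$, $tm\ge C\log n$, $tm^2\le n$ | $2^{-\Theta(tm)}$ |

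The last two rows, Propositions 5 and 7, are the main results. The first rests on an online covering algorithm and the second on probabilistically checkable proofs. Proofs are in the supplement.

## 2 The compression algorithm

To raise the peak we must replace many light programs by one heavy one. The basic method is to draw a list of programs from the prior and name each by its place in the list.

### 2.1 Finite sketches

A sketch $S'$ *extends* $S$ *at cost* $\kappa$ if each program of $S$ has its own equivalent program in $S'$ that is at most $\kappa$ bits longer.

**Proposition 1.** *(a) Every sketch has an extension at cost 1 in which every data set has peak $\Omega(1/(t^2nm))$.*

*(b) Let $4\le t\le2^{\varepsilon n}$, for a small absolute constant $\varepsilon$. There is a sketch such that each of its extensions at cost $\kappa$ has a data set with peak $O(2^\kappa\log t/(t^2nm))$.*

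The loss $t^2nm$ is the number of input bits times the number of output bits.

### 2.2 Two examples in a universal language

A short program cannot store a random list, so it must compute one. It must also do so before learning which programs will halt, and by then the list may be unrepresentative. We handle this by treating the two examples differently. The example that halts first reads its answer from a list of partial executions. The other chooses its own answers to fit that list.

**Drawing without randomness.** In each of a sequence of rounds, finitely many options are offered, with rational probabilities of total at most 1. Each of finitely many fixed *counters* declares some of these options to be hits, possibly depending on the past. For a counter, let $Y$ be its number of hits so far, and $w$ the total probability of the options it has declared.

**Proposition 2.** *Give the counters integer budgets $\beta$ with $\sum2^{-\beta}\le1/2$. A deterministic algorithm can select at most one option per round so that every counter always satisfies $w/2-\beta\le Y\le2w+\beta$.*

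**Steps and demands.** Fix an integer $0\le k\le2m$ and put $z=2^{-k}$. Enumerate all events "$x$ is consistent with $e$", giving each the weight of $x$. Close a *step* as soon as the events listed since the previous step weigh at least $z/2$. All events together weigh at most $2^n$, so at most $T=2^{n+k+1}$ steps ever close. Write $s(x,e)$ for the closed step containing an event, if there is one.

A triple $(e,e',s)$ is a *demand* if $s$ is the first closed step at which the programs with

$$s(x,e)\le s(x,e')\le s$$

weigh at least $z/4$. Events outside closed steps weigh at most $z/2$. So every pair of examples with evidence at least $z$ yields a demand in one of its two orders.

**Items and slots.** Let $J\subseteq[1,T]$ be a dyadic interval of closed steps, and $x$ a program with an event in $J$. The *item* $(x,J)$ has the weight of $x$ and *holds* the examples $e$ with $s(x,e)\in J$. It *serves* a triple $(e,e',s)$ if it holds $e$ and $J$ ends by step $s$.

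There are $N=n^4/z$ *slots*. When $J$ is complete, we run one round for each slot, offering the items of $J$ with their weights as probabilities. The selected item, if any, is dealt to that slot.

A *pattern* is a list of $p$ triples, where $1\le p\le N$. An item *matches* it if the item serves $8n$ entries that share their second example. We apply Proposition 2 with two kinds of counter:

- For each slot and input, a counter with budget $4n+2$ counts the items dealt to that slot that hold an example with that input.
- For each pattern, a counter with budget $(8n+1)p+2$ counts the matching items dealt to slots that had none.

There are at most $2^{4n}$ counters of the first kind and at most $2^{8n}$ triples, so these budgets are admissible.

Each step lies in at most $4n$ dyadic intervals. Hence each slot holds $O(n)$ examples with any given input. If the items matching a pattern have total weight $\mu$, the number of slots that receive one is at least

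$$\min\{N/2,\;N\mu/4-10np\}.\tag{2}$$

This is because, if at most $N/2$ slots receive one, the pattern's counter has $w\ge N\mu/2$.

**Answering the second input.** Fix an input $c$. A *cell* $(\sigma,J,b)$ consists of a slot, a dyadic interval and an output. It *covers* the demand $(e,(c,b),s)$ if the item dealt to $\sigma$ for $J$ serves that demand. The key fact is that the slots are adequate for $c$, even when they were filled before anything halted on $c$.

**Proposition 3.** *The cells can be given nonnegative values, of total at most 1 in each slot, so that the cells covering any demand with second input $c$ have total value at least 1.*

**Proposition 4.** *Given $n,m,k,c$, an algorithm can irrevocably mark cells so that each slot receives $O(n^3)$ marks, and for each demand $(e,(c,b),s)$ some slot holding $e$ has a marked cell with output $b$.*

---

**Algorithm 1** A short program for $D=\{(a,b),(c,b')\}$, with demand $((a,b),(c,b'),s)$

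**Stored:** $n,m,k$; a slot $\sigma$; indices $i,i'$; the position and value of a bit of $a$ that differs from $c$
**Input:** a string $v$
Start enumerating events and dealing items
**if** $v$ agrees with the stored bit **then**
  **return** the output of the $i$th example with input $v$ to enter $\sigma$
**else**
  Run Proposition 4 for input $v$
  **return** the output of the $i'$th cell marked in $\sigma$

---

**Proposition 5.** *In every universal language, every data set of two examples satisfies (1). Its peak is therefore at least $n^{-O(1)}$.*

## 3 Data sets with flat posteriors

With three examples, two inputs can arrive late, and their answers must agree with each other. They can then act as the two provers of a proof system. We first let all short programs commit to answers on some base inputs. We then request a proof about a secret that fits none of those commitments.

### 3.1 Three or more examples

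We use two published theorems.

**Proofs of proximity [3, 4].** There is a constant $q$ with the following property. Every circuit of size $s$, counting its inputs, has a nonadaptive verifier that uses $O(\log s)$ random bits and reads $q$ distinct bits from an input word followed by a proof of length $s^{O(1)}$. Each word accepted by the circuit has a proof that always passes. A word at relative distance at least $1/8$ from all accepted words fails with probability at least $1/2$, whatever the proof.

**Parallel repetition [5].** Suppose a two-player one-round game has $d$-bit answers and value at most $1-\eta$. Then its $u$-fold parallel repetition has value at most $2^{-cu}$, where $c>0$ depends only on $d$ and $\eta$.

**Secrets.** Assume $t\ge3$, $tm\ge C\log n$ and $tm^2\le n$. For a small constant $c_0$, chosen before $C$, set

$$d=q+2,\qquad u=\lfloor c_0tm\rfloor,\qquad f=(d+4)u,\qquad \ell=2f-2u-2.$$

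A *secret* is an affine function $r(\alpha)=r_0+r_1\alpha$ over $\mathbb F_{2^f}$, also viewed as a vector in $\mathbb F_2^{2f}$. Fix $2^u$ field elements as *addresses*. A *base query* is an address $\alpha$, and its answer is $r(\alpha)$.

Every query below has an answer of at most $f\le\lfloor t/3\rfloor m$ bits. We present it as at most $\lfloor t/3\rfloor$ examples, one for each zero-padded $m$-bit block of the answer. Each input records the query's type, the block number, and the part of the query needed for that block.

**Stages.** Call a program *short* if its length is at most $\ell$. Run all short programs on all inputs belonging to base queries. *Stage $j$* is the moment when $j$ of these computations have halted. There is a last stage, and its number has $O(u)$ bits.

At any stage, a short program $x$ defines a partial table $F_x$ from addresses to field elements. A secret is *good* if it agrees with each $F_x$ on at most one address. Two values determine a secret, so at most $2^{\ell+1}2^{2u-1}=2^{2f-2}$ secrets are not good.

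Let $H(r)=(\langle y,r\rangle)_{y\in\mathbb F_2^{2f}}$ be the Hadamard codeword of $r$. A circuit of size $2^{O(u)}$ accepts exactly the codewords of good secrets. By exhaustive search, find a proximity verifier for it and a valid proof for each good $r$. Let $W_r$ be $H(r)$ followed by that proof.

A *table query* is a stage number and a list of positions. Its answer lists the bits of $W_r$ at those positions. Each block involves at most $m$ positions, so its input needs $O(um)$ bits. This is at most $n$ when $c_0$ is small, and we pad it to length $n$.

**The test.** Work at the last stage. A *check* for address $\alpha$ has $d$ positions. The first $q$ come from a run of the verifier. The other two are $y$ and $y+\xi$, where $y$ is uniform, $\lambda$ is a uniform nonzero $f$-bit vector, and $\xi$ is defined by

$$\langle\xi,r\rangle=\langle\lambda,r(\alpha)\rangle\quad\text{for all }r.$$

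A reply is *accepted for the value $v$* if the verifier accepts its first $q$ bits and its last two bits sum to $\langle\lambda,v\rangle$. The table $W_r$ is always accepted for $r(\alpha)$.

The test makes three queries, of distinct types:

1. a uniform address $\alpha$;
2. all positions of $u$ independent checks for $\alpha$;
3. one position from each check, at a uniformly chosen index.

A program *passes* if its three answers are those of some good secret. The third query is independent of $\alpha$, because $y$ and $y+\xi$ are each uniform.

**Proposition 6.** *Every short program passes with probability $2^{-\Omega(u)}$.*

On the other hand, each good secret supplies a long program that always passes.

**Proposition 7.** *For every universal language there is a constant $C$ such that, whenever $t\ge3$, $tm\ge C\log n$ and $tm^2\le n$, the smallest peak of a data set is $2^{-\Theta(tm)}$.*

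In particular, three examples can have peak $2^{-\Omega(\sqrt n)}$, and $n$ examples with one-bit outputs can have peak $2^{-\Omega(n)}$.

### 3.2 Offering several predictions

In [1], samples are used to offer the user a list of predictions for a new input. An output of posterior probability $\gamma$ appears after $1/\gamma$ samples on average. The natural alternative ranks outputs by the length of the shortest consistent program that produces them.

**Proposition 8.** *Fix a universal language. With one training example, an output of posterior probability $\gamma$ always has rank at most $n^{O(1)}/\gamma$. With two training examples, its rank can be $2^{\Omega(\sqrt n)}/\gamma$.*

## 4 Discussion

### 4.1 Related work

Two special cases of Proposition 5 follow from known results. For $\{a\mapsto b,\ b\mapsto a\}$ [6] and $\{a\mapsto b,\ c\mapsto b\}$ [7], the shortest program is only logarithmically longer than the harder example requires. Muchnik and Vereshchagin [8] showed that for a general pair of examples, its length is not determined by the complexities of the four strings and their tuples. Proposition 5 shows that the evidence does determine it. We know of no earlier version of this statement or of Proposition 7.

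Other extensions of the coding theorem concern different objects. Epstein and Levin [9] treat finite sets of strings, with an error term measuring information about the halting problem. Vereshchagin [10], following Solovay, treats enumeration of a finite set and loses a factor of two in length. For monotone machines, Day [11], following Gács, proves a gap that is doubly logarithmic in the length of the string. The gap in Proposition 7 is a power of the size of the data. Chauvin et al. [12] compare probability with size in one fixed grammar of Boolean formulas. Manoj and Srebro [13] study how cheaply a program can memorize labels.

Several of our tools are borrowed. Dyadic batching is the method of Bentley and Saxe [14], and Proposition 2 is the method of conditional expectations. The proof of Proposition 3 sparsifies a mixed strategy as in [15]. Proposition 4 adapts online set cover and online mixed packing and covering [16, 17]. Treating the accepting views of a verifier as partial assignments comes from [18].

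### 4.2 Limitations of the approach

The data sets of Section 3 contain the number of the last stage, which is information about halting. They rule out a general theorem, but they are not a model of the examples that users write.

Algorithm 1 has no useful bound on its running time. Proposition 1(a) concerns a specially built extension, so it does not show that a given hand-written sketch has a peaked posterior.

### 4.3 Future work

Three examples with $m=n$ have worst-case peak between $2^{-O(n)}$ and $2^{-\Omega(\sqrt n)}$. The square root comes from the length of the questions in parallel repetition, and we do not know whether it is necessary. The factor $\log t$ in Proposition 1 is inherited from the known bounds on cover-free families.

---

# Supplement

## 1 Proofs

### Proposition 1 (finite sketches)

*Proof of (a).* Let $P$ be the distribution that picks the function of program $x$ with probability $2^{-|x|}/2$, and otherwise picks a uniformly random function. Write $P(D)$ for the probability of consistency with $D$. Then $P(D)\ge2^{-K}$, where $K=tm+1$.

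Let $A$ be a power of two in $[5tn,10tn)$. For each $k=1,\dots,K$, draw $A2^k$ functions from $P$, and let $Y_k(D)$ count those consistent with $D$. Each of the following fails with probability at most $e^{-A}$:

- $Y_k(D)>0$ whenever $P(D)\ge2^{-k}$;
- $Y_k(D)\le2A2^kP(D)+A$.

The second uses Markov's inequality and $\mathbb Ee^{Y_k}\le e^{2\mathbb EY_k}$. There are at most $2^{3tn}$ data sets, so some draw satisfies both for all $k$ and $D$.

Prefix the old programs with 0. Give each function drawn at scale $k$ a program starting with 1, of length $\lambda_k=1+\lceil\log K\rceil+\log A+k$. Given $D$, let $j$ be the least scale with $Y_j(D)>0$. Then $P(D)\le2^{1-j}$, and the new evidence is at most

$$P(D)+\sum_{k\ge j}\big(2A2^kP(D)+A\big)2^{-\lambda_k}\le2P(D)+2A2^{-\lambda_j}=O(AK)\,2^{-\lambda_j}.$$

Some consistent program has length $\lambda_j$, and $AK=O(t^2nm)$. ∎

This proof also gives a list of $O(tn2^{tm})$ functions that fits every data set. Such a list can be found by search, so in a universal language

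$$|x_*|\le tm+O(\log(tn)).\tag{3}$$

*Proof of (b).* Put $h=\lfloor t/2\rfloor$, and reserve a pool of $B=2^{\lfloor n/2\rfloor}$ inputs. We use the cover-free bound [19, 20], valid for $h\ge2$ and $B$ at least a fixed power of $h$. Suppose a family of subsets of the pool contains, for any distinct $c_1,\dots,c_h$, a set that includes $c_1$ and omits the others. Then the family has at least $M=\Omega(h^2\log B/\log h)$ members.

The programs of our sketch are all strings of one fixed length. A random program encodes a uniform string $r$ of $hm$ bits. It also flags each pool input independently with probability $\theta$, a power of two in $(1/(2h),1/h]$. On a pool input it outputs the flag. For each $k\le hm$, on $h$ further inputs reserved for $k$, it outputs the first $k$ bits of $r$, padded with zeros.

Consider a data set that specifies these $k$ bits, one flagged input and $h-1$ unflagged inputs. Its evidence is $2^{-k}\theta(1-\theta)^{h-1}\ge2^{-k}/(2eh)$.

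Suppose all peaks in an extension at cost $\kappa$ are at least $\rho$. Then each such data set has a program of weight at least $w_k=\rho2^{-\kappa-k}/(2eh)$. Each value of the $k$ bits needs $M$ such programs, and different values need different programs. Since the $w_k$ halve with $k$,

$$hm\,M\,\frac{\rho2^{-\kappa}}{2eh}\le\sum_{k=1}^{hm}w_k\,\#\{x:2^{-|x|}\ge w_k\}\le2\sum_x2^{-|x|}\le2.$$

Rearranging gives the bound. ∎

### Proposition 2 (drawing without randomness)

*Proof.* For a counter, let $w_i$ be the probability it declares in round $i$. Consider the rational number

$$\Phi=\sum_{\text{counters}}2^{-\beta}\left(\frac{2^{Y}}{\prod_i(1+w_i)}+\frac{2^{-Y}}{\prod_i(1-w_i/2)}\right).$$

Initially $\Phi\le1$. Selecting at random with the offered probabilities, and selecting nothing with the remaining probability, preserves its expectation. So some choice does not increase $\Phi$, and we take it. Every term then stays at most 1. The two bounds follow from $1+w_i\le2^{2w_i}$ and $1-w_i/2\le2^{-w_i/2}$. ∎

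### Proposition 3 (the slots are adequate)

*Proof.* Only finitely many steps close, so consider the final state. Let $\pi$ be a distribution on the demands with second input $c$. For an item $I$, let $\pi_b(I)$ be the mass of the demands with second example $(c,b)$ that $I$ serves. Put $g(I)=\max_b\pi_b(I)$. By the minimax theorem it suffices to show, for every $\pi$, that

$$\sum_\sigma\ \max_{I\text{ dealt to }\sigma}g(I)\ge1.\tag{4}$$

*Many items have large $g$.* Suppose $x(c)=b$ is listed in a closed step $s'$. Split $[1,s']$ into at most $4n$ dyadic intervals $J$, and label each resulting item $(x,J)$ with $b$. The labelled items weigh at most $4n$ in total.

Take a demand $(e,(c,b),s)$. Every program counted in its definition has an item labelled $b$ that serves it, namely the one whose interval contains $s(x,e)$. Averaging over $\pi$ gives

$$\sum_{I\text{ labelled}}\operatorname{weight}(I)\,g(I)\ge z/4.$$

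Items with $g<z/(32n)$ contribute at most $z/8$. The others fall into at most $3n$ ranges $[\theta,2\theta)$. So for some $\theta\in[z/(64n),1]$, the items with $g\ge\theta$ weigh at least $z/(48n\theta)$.

*A short pattern recognizes them.* Form a pattern from $p=\lceil16n/\theta\rceil$ independent draws from $\pi$. Note that $p\le17n/\theta\le N$.

An item with $g\ge\theta$ serves, for some $b$, a binomial number of entries with mean at least $16n$. By Chebyshev's inequality it matches with probability at least $1/2$. So with probability at least $1/3$, a quarter of the weight of these items matches, and then $\mu\ge z/(192n\theta)$.

For an item with $g<\theta/17$, each of the $2^m$ binomial counts has mean at most $n$. Each reaches $8n$ with probability at most $(e/8)^{8n}\le2^{-8n}$. At most $2TN\le2^{6n+2}$ items are dealt. So the probability that any dealt item of this kind matches is at most $2^{2-n}<1/3$.

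Hence some pattern has $\mu\ge z/(192n\theta)$ and is matched by no dealt item with $g<\theta/17$. By (2), the number of slots containing an item with $g\ge\theta/17$ is at least

$$\min\left\{\frac{n^4}{2z},\ \frac1\theta\left(\frac{n^3}{768}-170n^2\right)\right\}\ge\frac{17}\theta$$

for large $n$. This proves (4). ∎

### Proposition 4 (marking online)

*Proof.* Let $V=2^{O(n)}$ be the number of cells, and put $L=\lceil\log4V\rceil$ and $G=4L+1$. The cells covering a demand are known when it appears and never change.

*Fractional values.* Start each cell $v$ at value $y_v=1/(2V)$. The *load* of a slot is the total value of its cells, and its *price* is $2^{\lfloor\text{load}/G\rfloor}$. When a demand with second input $c$ appears, repeat the following while its covering cells total less than 1: multiply each of them by $1+1/\text{price}$, using the price of its slot.

No value ever exceeds 2. In one iteration, the load increases weighted by the prices total less than 1. In particular, each load rises by less than 1.

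Suppose $R$ iterations have occurred, and let $\phi_\sigma$ be the current prices. Let $y^*$ be the values from Proposition 3. Prices only rise, and $\log(1+w)\ge w$ on $[0,1]$. So each past iteration increased

$$\sum_v y_v^*\,\phi_{\sigma(v)}\log y_v$$

by at least 1, where $\sigma(v)$ is the slot of $v$. Each $\log y_v$ has risen by at most $L$, so $R\le L\sum_\sigma\phi_\sigma$.

Conversely, a slot with $\phi_\sigma\ge2$ gained load at least $G-1=4L$ during iterations at price $\phi_\sigma/2$. So $R\ge2L(\sum_\sigma\phi_\sigma-N)$.

Together these give $\sum_\sigma\phi_\sigma\le2N$. Thus every loop ends, and every load is at most $G(\log2N+1)=O(n^2)$.

*Rounding.* Whenever a cell's value rises by $\Delta$, offer the option of marking it in a sequence of rounds of total probability $16n\Delta$. Use a separate instance of Proposition 2, with all budgets $3n+2$. One counter per slot counts its marks. One counter per pair $(e,b)$ counts marks on cells with output $b$ whose item holds $e$. There are at most $2^{3n+1}$ counters, so the budgets are admissible.

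Each slot receives $O(n^3)$ marks. After a demand $(e,(c,b),s)$ is processed, its covering cells have risen by at least $1/2$ in total. The counter for $(e,b)$ then has $w\ge8n$, so $Y\ge n-2>0$. ∎

### Proposition 5 (two examples)

*Proof.* Let $k=\lceil\log(1/Z(D))\rceil$. If $k>2m$, use (3).

Otherwise $D$ yields a demand $((a,b),(c,b'),s)$. By Proposition 4, some slot $\sigma$ holds $(a,b)$ and has a cell with output $b'$ marked for input $c$. The dealing depends only on $n,m,k$, so it is the same on both inputs. Algorithm 1 is therefore correct for some $i=O(n)$ and $i'=O(n^3)$. Its stored data has a prefix-free encoding of length $\log N+O(\log n)=k+O(\log n)$. ∎

### Proposition 6 (short programs fail the test)

*Proof.* Fix a short program $x$. Let $g(\alpha,\mathbf y)$ be its probability of passing, given the address $\alpha$ and the third query $\mathbf y$. These two are independent, so by Cauchy–Schwarz,

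$$\Pr[x\text{ passes}]^2\le\mathbb E_{\alpha,\alpha'}\,\mathbb E_{\mathbf y}\big[g(\alpha,\mathbf y)\,g(\alpha',\mathbf y)\big].\tag{5}$$

Equal addresses contribute at most $2^{-u}$. Because this is the last stage, $g(\alpha,\cdot)=0$ wherever $F_x(\alpha)$ is undefined. So fix $\alpha\ne\alpha'$ with values $v=F_x(\alpha)$ and $v'=F_x(\alpha')$. No good secret takes both values.

*A two-player game.* Put $\eta=1/(60d)$ and $Q=d^2/\eta$. The referee draws a position $y$, distributed as one coordinate of $\mathbf y$, and a uniform tag $\tau\in\{1,\dots,Q\}$.

For the first player, the referee draws a check for $\alpha$ and a *planted* index, conditioned on that index having position $y$. The planted index gets tag $\tau$, and the other indices get independent uniform tags. The second player is treated independently in the same way, using $\alpha'$.

Each player sees only their own tagged check, and replies with $d$ bits. They win if their replies are accepted for $v$ and $v'$ respectively, and some pair of indices, one from each check, has equal positions, tags and reply bits. The tags make winning a function of the questions and replies alone.

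*The value is less than $1-\eta$.* Suppose deterministic players win with probability at least $1-\eta$. Except with probability $d^2/Q=\eta$, the planted pair is the only pair with equal tags. So the two planted bits differ with probability at most $2\eta$.

Given $(y,\tau)$, these bits are independent. Let $W(y,\tau)$ be the likelier value of the first. The first bit then differs from $W$ with probability at most $2\eta$, and the second with probability at most $4\eta$. The planted index is uniform given a player's question. So each whole reply differs from $W$ with probability at most $4d\eta$.

Now fix an independent random tag for every position. This turns $W$ into an ordinary table. Consider three tests on it: the verifier, the two-bit test for $(\alpha,v)$, and the two-bit test for $(\alpha',v')$. Each reads distinct positions, since $\xi\ne0$, and therefore sees independent tags as in the game. For some choice of tags, the three rejection probabilities thus total at most

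$$3(4d+1)\eta<1/4.$$

No such table exists. If its Hadamard part is at distance at least $1/8$ from every good codeword, the verifier rejects with probability at least $1/2$. Otherwise that part is within $1/8$ of some good $H(r)$, and, say, $r(\alpha)\ne v$. Then $\langle\lambda,r(\alpha)-v\rangle=1$ with probability at least $1/2$. So the two-bit test rejects with probability at least $1/2-2/8=1/4$.

*Repetition.* In the $u$-fold game, let each player ignore the tags and reply as $x$ does on the second query, or arbitrarily if $x$ gives no reply. Their questions are distributed as two runs of the test that share $\mathbf y$ and are otherwise independent.

If $x$ passes both runs, then both replies are accepted and both agree with its single answer to $\mathbf y$. The players then win every coordinate. By parallel repetition, the inner expectation in (5) is $2^{-\Omega(u)}$. ∎

### Proposition 7 (three or more examples)

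*Proof.* By (3) and $Z\le1$, every peak is at least $2^{-O(tm)}$.

For the upper bound, consider the language whose programs store $(t,n,m,r)$. Such a program answers base queries directly. On a table query it waits for the stated stage, computes the good set, and answers from $W_r$ if $r$ is good. In the universal language these programs have length $2f+O(\log n)$. At the last stage at least three quarters of the secrets are good, so their programs have total weight at least $n^{-O(1)}$.

For a draw of the test, let $\mathcal D$ be the set of distinct data sets produced by good secrets. Then

$$\sum_{D\in\mathcal D}Z(D)\ge n^{-O(1)}.\tag{6}$$

Each $D\in\mathcal D$ is also fitted by a program that stores the three answers and reads only the type and block number of its input. That program has length

$$f+(d+1)u+O(\log n)\le f+(d+2)u-2=\ell$$

when $C$ is large. So $x_*(D)$ is short, and it passes this draw.

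The members of $\mathcal D$ have the same inputs and different outputs, so their shortest programs are distinct. By Proposition 6 and Kraft's inequality,

$$\mathbb E\sum_{D\in\mathcal D}2^{-|x_*(D)|}\le\sum_{x\text{ short}}2^{-|x|}\Pr[x\text{ passes}]\le2^{-\Omega(u)}.\tag{7}$$

Fix a draw for which the sum is at most this bound. Comparing with (6), some $D\in\mathcal D$ has peak at most $n^{O(1)}2^{-\Omega(u)}=2^{-\Omega(tm)}$. ∎

### Proposition 8 (ranking predictions)

*Proof.* Let $D$ be the training data, and let $D'$ add the test input with the output in question. Then $\gamma=Z(D')/Z(D)$.

Suppose $D$ has one example. By Proposition 5, every output ranked no later than this one has a consistent program of weight at least $\gamma Z(D)n^{-O(1)}$. These programs are distinct and weigh at most $Z(D)$ in total. This gives the first claim.

For the second, take the three-example data set $D'$ from Proposition 7 with $t=3$ and $m=\lfloor\sqrt{n/3}\rfloor$. Let $D$ be its first two examples. Applying Proposition 5 to $D$ gives

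$$\Gamma:=|x_*(D')|-|x_*(D)|\ge\log(1/\gamma)+\Omega(\sqrt n).$$

For any $j\le m$, we can modify $x_*(D)$ to return any chosen zero-padded $j$-bit string on the third input, at a cost of $j+O(\log n)$ bits. Taking $j=m$ shows that $\Gamma\le m+O(\log n)$. We may therefore take $j=\Gamma-O(\log n)$. This gives $2^j\ge2^{\Omega(\sqrt n)}/\gamma$ different outputs whose programs are strictly shorter than $x_*(D')$. ∎
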